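# LIMITS OF COMPUTABLE THROUGHPUT BOUNDS FOR FLUID QUEUEING NETWORKS WITH STOCHASTIC CAPACITY AND SPILLBACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability conditions for fluid queues with stochastic capacity and spillback usually leave a gap between an upper and a lower bound on throughput. We determine how far this gap can be narrowed in acyclic networks of fixed-proportion splits and strict-priority merges. Our networks have one origin, which holds the only infinite buffer. Their capacity constraints are $n$ bottleneck links with zero buffer size. One bottleneck switches at random between its nominal capacity and a fixed rational fraction $\eta\in(0,1)$ of it. Stability is required from every initial condition.

An elementary argument gives throughput bounds whose ratio is $n-1+1/\eta$. We prove that no algorithm, whatever its running time, guarantees a ratio below $n-n_0$, where $n_0$ is an absolute constant. We also show that every positive lower semicomputable number is the throughput of a network with rational data and $n_0+1$ bottlenecks. In particular, one such network has a noncomputable throughput.

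*Keywords*: Fluid queueing network, spillback, stochastic capacity, throughput bounds, undecidability.

## 1 INTRODUCTION

A transportation network can fail to carry a demand that each of its links could carry alone. Jin and Amin [1] studied this effect for two fluid links in series, the second of which has a finite buffer and a Markovian capacity. They gave a necessary and a sufficient condition for stability, and hence computable upper and lower bounds on throughput. They also outlined extensions to a merge and to a split, as steps toward general networks. In this article, we ask how good any such bounds can be once merges and splits are combined.

Two bodies of work bear on this question. The first concerns the stability of flow networks. Tang and Jin [2] obtained sufficient conditions for single-origin acyclic networks with finite storage and Markovian disruptions, using monotonicity of the dynamics. Without monotonicity, priorities can sustain oscillations that waste capacity [3, 4]. Diverge–merge road networks can also oscillate [5], and acyclic networks need not return to free flow [6].

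The second body of work concerns undecidability. Gamarnik [7] proved that stability is undecidable for generalized priority policies. Gamarnik and Katz proved the same for deterministic multiclass networks with static priorities [8] and for the Skorokhod problem [9], with the initial state as part of the input. These are the closest results to ours. Their proofs store counters in several unbounded coordinates, and they concern exact decisions rather than approximation. Undecidability is also known for timed continuous Petri nets [10], saturated linear systems [11] and Hawkes processes with inhibition [12].

We consider networks with **one** unbounded queue, fixed acyclic routing and one unreliable link. Stability and throughput are defined as in [1]. Let $J_0$ be the largest inflow that respects all nominal capacities. For $n$ zero-buffer bottlenecks, a standard workload argument gives

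$$\frac{J_0}{n-1+1/\eta}\le J_{\max}\le J_0,$$

where $J_{\max}$ is the throughput and $\eta$ is the fraction of capacity that survives a disruption. Our main results are Propositions 2 and 3.

First, for $n>n_0$, no algorithm distinguishes networks with $J_{\max}\ge(1-\varepsilon)J_0$ from networks with $J_{\max}<J_0/(n-n_0)$. Thus, for fixed $\eta$, the best worst-case ratio between computable bounds is $n+O(1)$. This applies to spillback estimates, to Lyapunov functions of any degree, and to every other effective method.

Second, every positive limit of a computable increasing sequence of rationals is the throughput of a rational network of fixed size. Statements of this form are known for entropies of subshifts [13] and for channel capacities (see the account in [14]).

Our construction uses two known ideas. Its clock is a priority oscillation in the spirit of [3, 4]; such an oscillation is also the basic device in [8]. Its memory encodes a machine in bounded real variables, as in [15, 16]. What we add is a way to run the computation on a single stream with fixed routing, to control it from every initial condition, and to make its output change the throughput by almost the largest possible factor.

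Section 2 defines the model, and Section 3 states the results. Section 4 constructs the network, and Section 5 finds its exact throughput. Sections 6 and 7 discuss the scope of the results and conclude.

## 2 SYSTEM MODEL

In this section, we combine the splits and merges of [1] into networks.

The *storage links* form a tree rooted at the *origin* $O$, which receives a constant inflow $r$. Every other storage link $j$ has a parent $\pi(j)$ and a buffer size $\theta_j\in(0,\infty)$, while $\theta_O=\infty$. The outflow of a storage link is split in fixed proportions among its children, some *bottlenecks*, and an unconstrained exit. As in [1], blocking one branch of a split holds back all its branches.

A bottleneck is an exit link with finite capacity and zero buffer size. The streams entering it merge by strict priority, according to one fixed order $\succ$ on the storage links. A bottleneck with a single user acts as that user's own capacity. Hence the two-link system of [1] is a network with two bottlenecks.

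We divide the queue length $q_j$, buffer size $\theta_j$ and discharge rate $s_j$ of each storage link by the fraction of traffic routed through it. In these units,

$$\dot q_O=r-s_O,\qquad \dot q_j=s_{\pi(j)}-s_j\quad(j\ne O),\qquad 0\le q_j\le\theta_j. \tag{1}$$

Bottleneck $b$ imposes $\sum_j a_{bj}s_j\le c_b(t)$. The *weight* $a_{bj}\ge0$ is the fraction of all traffic going from $j$ to $b$, divided by the nominal capacity of $b$. Every storage link uses at least one bottleneck. Any such weights can be realized: take the children's traffic fractions and the nominal capacities small enough, and send the remainder of each split to the exit. A network is *rational* if its weights and finite buffer sizes are rational.

There are $n$ bottlenecks. All have $c_b=1$ except one, whose capacity $u(t)$ is $1$ in mode 1 and $\eta\in(0,1)$ in mode 2. The mode is a Markov chain that leaves mode 1 at rate $\lambda>0$ and mode 2 at rate $\mu>0$.

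From now on, "link" means storage link. The *allowance* of link $j$ is the rate left to it by links of higher priority:

$$\gamma_j=\min_{b:\,a_{bj}>0}\ \frac{c_b-\sum_{k\succ j}a_{bk}s_k}{a_{bj}}. \tag{2}$$

The discharge rule is

$$0\le s_j\le\gamma_j,\qquad s_j=\gamma_j\ \text{ if } q_j>0\text{ and no child of } j\text{ is full}. \tag{3}$$

All statements about rates hold at almost every time. In particular, an empty link discharges at its inflow rate. In the absence of spillback, (1) and (3) are the usual one-dimensional reflection, so a link's initial content, inflow and allowance determine its discharge.

A *trajectory* is a solution of (1)–(3) adapted to a filtration $(\mathcal F_t)$ for which the mode is Markov with the given rates. We do not assume that trajectories are unique.

**Lemma 1.** *A trajectory exists from every initial condition.*

*Proof.* Fix the mode and $q$. Map a rate vector $s$ to the vector whose $j$th entry is the minimum of $\gamma_j(s)^+$, the inflow of $j$ if $j$ is empty, and $s_k$ for each full child $k$. This map sends a large cube continuously into itself, so it has a fixed point. Induction down the priority order gives $\gamma_j\ge0$ there.

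These constant rates solve (1)–(3) for a short time, because a link with $s_j<\gamma_j$ either stays empty or has a child that stays full. Solutions are Lipschitz, so a maximal solution, which exists by Zorn's lemma, is defined for all time.

The pairs (initial state, solution) form a Borel set. A Borel subset of a product of Polish spaces admits a universally measurable selection over its projection [17, Theorem 18.1]. Use such a selection and restart it at each mode switch. ∎

The network is *stable* at inflow $r$ if there is $K<\infty$ such that every trajectory, from every initial condition, satisfies

$$\limsup_{t\to\infty}\frac1t\int_0^t \mathsf E\Big[\sum_jq_j(t')\Big]dt'\le K.$$

Our choice of units does not affect this property. The *throughput* $J_{\max}$ is the supremum of the stable inflows. The *nominal capacity* is

$$J_0=\Big(\max_b\sum_j a_{bj}\Big)^{-1}.$$

Finally, write $S(t,t')$ for the amount discharged by $O$ during $[t,t']$, and let $\Theta=\sum_{j\ne O}\theta_j$.

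## 3 STABILITY CONDITIONS FOR NETWORKS

In this section, we give two elementary conditions (Section 3.1) and state how little they can be improved (Section 3.2).

### 3.1 Elementary conditions: Total workload

**Proposition 1.** *Every network with $n$ bottlenecks satisfies $J_0/(n-1+1/\eta)\le J_{\max}\le J_0$.*

The intuition is that some bottleneck is fully used whenever the origin has a queue. At best all bottlenecks work simultaneously, and at worst they take turns. The proof uses the following standard drift argument.

**Lemma 2.** *Let $\bar s$ be an upper bound on $s_O$. Suppose there is $\Delta>0$ such that, for every trajectory and every $t$,*

$$\mathsf E[S(t,t+\Delta)\mid\mathcal F_t]\ge r\Delta+1\quad\text{on }\{q_O(t)>\bar s\Delta\}.$$

*Then the network is stable at $r$.*

*Proof.* The increments of $Q_k=q_O(k\Delta)$ are at most $B=(r+\bar s)\Delta$ in absolute value. Hence

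$$\mathsf E[Q_{k+1}^2-Q_k^2\mid\mathcal F_{k\Delta}]\le-2Q_k+c,\qquad c=B^2+2\bar s\Delta(B+1).$$

Taking expectations and summing gives stability with $K=c/2+B+\Theta$. ∎

*Proof of Proposition 1.* During $[t,t']$, every link discharges an amount within $\Theta$ of $S(t,t')$. Therefore $S(0,t)\le J_0t+\Theta$, which gives the upper bound.

Suppose $q_O>0$ on $[t,t']$. At each time, start at $O$ and move to a full child for as long as possible. The last link reached has $s_j=\gamma_j$, so some bottleneck is fully used. A reliable bottleneck is fully used for a total time of at most $(S(t,t')+\Theta)/J_0$. For the unreliable one, this bound is multiplied by $1/\eta$. Thus

$$t'-t\le\frac{n-1+1/\eta}{J_0}\,\big(S(t,t')+\Theta\big). \tag{4}$$

Lemma 2, with $\Delta$ large, gives the lower bound. ∎

### 3.2 Computable conditions: A matching lower bound

**Proposition 2.** *There is an absolute constant $n_0$ with the following property. Fix $\lambda,\mu>0$, rationals $\eta,\varepsilon\in(0,1)$, and an integer $n>n_0$. From any Turing machine one can compute a rational network with $n$ bottlenecks such that*

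$$J_{\max}\ge(1-\varepsilon)J_0\ \text{ if the machine halts},\qquad J_{\max}<\frac{J_0}{n-n_0}\ \text{ otherwise}.$$

This limits necessary conditions and sufficient conditions separately.

**Corollary 1.** *With the same fixed parameters, consider algorithms whose input is a rational network with $n$ bottlenecks.*

*(a) Suppose an algorithm prints a finite or infinite list of valid rational upper bounds on $J_{\max}$. Then, on some network with $J_{\max}<J_0/(n-n_0)$, it never prints a bound below $(1-\varepsilon)J_0$.*

*(b) Suppose an algorithm always terminates with a valid rational lower bound on $J_{\max}$. Then, on some network with $J_{\max}\ge(1-\varepsilon)J_0$, its bound is below $J_0/(n-n_0)$.*

*In particular, no algorithm that returns both bounds guarantees a ratio smaller than $n-n_0$.*

*Proof.* Apply the algorithms to the networks of Proposition 2. If (a) failed, a bound below $(1-\varepsilon)J_0$ would appear exactly when the machine does not halt. Non-halting would then be semidecidable. If (b) failed, comparing the output with $J_0/(n-n_0)$ would decide halting. The last statement follows because $\varepsilon$ is arbitrary. ∎

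For the baseline value $\eta=1/2$ of [1], the best guaranteed ratio therefore lies between $n-n_0$ and $n+1$.

The obstruction also occurs within individual networks. A real number is *lower semicomputable* if it is the limit of a computable increasing sequence of rationals.

**Proposition 3.** *Fix $\lambda,\mu>0$ and a rational $\eta\in(0,1)$. Every lower semicomputable $J>0$ is the throughput of a rational network with $n_0+1$ bottlenecks. This network is stable for all $r<J$ and unstable for all $r>J$.*

For example, take $J=\sum_e4^{-e}$, summed over the indices of the halting machines. We obtain one fixed network whose stability at a given rational inflow is undecidable.

Sections 4 and 5 prove both propositions.

## 4 A NETWORK THAT EVALUATES A CIRCUIT

The construction ends in a line of $m$ slow links, each with priority over the next. A metered stream passes through all of them simultaneously. A platoon occupies them one at a time and takes about $m$ times as long. The rest of the network releases traffic in batches. For each batch, it evaluates a circuit whose output $p$ is the fraction sent as a platoon.

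### 4.1 Definition of the network

A *circuit* has inputs $z_1,\dots,z_d,\omega\in[0,1]$, where $d\ge1$, and gates $1,\dots,L$ with values

$$y_g=1-z_g\ \ (g\le d),\qquad y_{d+1}=1-\omega,\qquad y_g=\Big(1-\sum_{f<g}w_{fg}y_f\Big)^+\ \ (g>d+1).$$

The $w_{fg}$ are nonnegative rationals. Designated gates $g_0,\dots,g_d$ give the outputs $p=y_{g_0}$ and $z_i'=y_{g_i}$.

Choose integers $m\ge1$, $M\ge\max\{2(d+5),2/\eta\}$ and $\kappa\ge2$, with $\kappa\ge2\sum_fw_{fg}$ for all $g>d+1$. Table 1 lists the links. The indices range over $1\le i\le d$ and $1\le g\le L$, and there is a link $W_{gh}$ whenever $\max\{g,d+1\}<h\le L$. The $C_g$ are called *clocks*. The links in the rows from $C_g$ through $Z_i$ form the *body*.

**TABLE 1. Links in decreasing priority. In each row, $s$ is that link's discharge rate. Every body link also waits for $A$.**

| Link | Parent | Main term | Waits for |
|---|---|---|---|
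| $D$ | $G$ | $3s$ | |
| $X_i$ | $Z_i$ | $(i+5)s$ | |
| $A$ | $O$ | $s$ | $D$ |
| $C_g$ | $A$ | $s$ | $C_f$ for $f<g$ |
| $T$ | $A$ | $Ms$ | all clocks |
| $N$ | $A$ | $s$ | all clocks but $C_{d+1}$ |
| $H_g$ | $A$ | $s+\kappa^{-g}I_g$ | all clocks but $C_g$ |
| $W_{gh}$ | $A$ | $\kappa^{-g}s+s_{H_g}$ | all clocks but $C_g,C_h$ |
| $Y_0$ | $A$ | $\kappa^{-g_0}s+s_{H_{g_0}}$ | all clocks but $C_{g_0}$; $T$ |
| $F$ | $Y_0$ | $s+(M-1)s_T$ | all clocks |
| $E_1$ | $F$ | $(M-1)s$ | |
| $E_k$, $2\le k\le m$ | $E_{k-1}$ | $(M-1)s$ | $E_{k-1}$ |
| $P$ | $A$ | $2s$ | all clocks; $T$; all $E_k$ |
| $Y_i$ | $A$ | $\kappa^{-g_i}s+s_{H_{g_i}}+2(1-\kappa^{-g_i})s_P$ | all clocks but $C_{g_i}$; $T$; all $E_k$ |
| $Z_i$ | $T$ | $s$ | $T$; all $E_k$; $Y_i$ |
| $G$ | $T$ | $s$ | $A$; the body |
| $O$ | | $s$ | $A$; the body; $G$ |

In the table,

$$I_g=(g+5)s_{X_g}\ \ (g\le d),\qquad I_{d+1}=s_N,\qquad I_g=\sum_{f<g}w_{fg}s_{W_{fg}}\ \ (g>d+1).$$

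Within a row, smaller indices have priority. The $H$ and $W$ rows are interleaved: $H_1$, all $W_{1h}$, $H_2$, all $W_{2h}$, and so on. The links $D$ and $X_i$ have buffer size 2. All other finite buffers have size 1.

Each link $j$ owns one bottleneck, namely

$$(\text{main term of }j)+\delta\sum_{k\text{ waits for }j}s_k\le c_j,\qquad \delta=\frac{\eta}{4n\kappa^L}.$$

Here $c_N=u(t)$ and every other $c_j$ is 1. Thus $n$ is also the number of links, and $n-m$ depends only on $d$ and $L$. The weights in a main term sum to at most $M$, with equality for $T$. The waiting links add at most $1/4$. Hence

$$\frac1{M+1}\le J_0\le\frac1M. \tag{5}$$

We say that a bottleneck *does not restrict* a link if it can be omitted from that link's minimum in (2). Each link's own bottleneck limits its rate to at most $\kappa^L$. This gives three rules, which we use throughout.

- **Stopping.** If the main term of $j$ equals $c_j$, every link waiting for $j$ has allowance zero.
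- **Release.** If the main term is zero, or is at most $1/2$ and $j\ne N$, the bottleneck restricts no waiting link. Together the waiting links can use at most $\eta/4$.
- **Other main users.** The rate limits imposed by the links' own bottlenecks imply $\kappa^{-g}I_g\le1/2$. So the bottleneck of $H_g$ never restricts a link appearing in $I_g$. Likewise, the bottleneck of $F$ never restricts $T$, and those of the $W$ and $Y$ links never restrict an $H$ link.

### 4.2 Batches and cycles

**Lemma 3.** *None of $D,X_1,\dots,X_d$ is full at any time $t\ge2M$. If they start empty, they are never full.*

*Proof.* Each of these links discharges at rate at least $2/M$ when nonempty. Its parent has buffer size 1 and is fed by $T$, so it receives at most $1+t/M$ in any interval of length $t$. Considering the last time it was empty gives $q(t)\le\max\{1,\,q(0)+1-t/M\}$. ∎

Lemmas 4–6 describe every trajectory for as long as the following condition holds:

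> **(S)** The origin is nonempty, and none of $D,X_1,\dots,X_d$ is full.

**Lemma 4.** *If $G$ or a body link is nonempty, then $s_O=0$.*

*Proof.* Follow full children from that link. By (S), we end at $G$ or a body link that is nonempty and has no full child. This link and those above it exhaust some bottleneck. That bottleneck is owned by $A$, $G$ or a body link, so $O$ is its lowest user. ∎

A *cycle of size* $\alpha\in(0,1]$ starts when $q_A=\alpha$ and the body, $G$ and $D$ are empty. The contents of the $X_i$ are arbitrary.

**Lemma 5.** *A cycle of size $\alpha$ starting at time 0 proceeds as follows.*

*(a) During $[0,\alpha]$, $A$ discharges at rate 1, while $O$, $G$ and the body are stopped.*

*(b) From time $\alpha$ until the time $t_e$ at which the body next becomes empty, $s_O=s_A=s_G=0$, and every nonempty body link discharges at its allowance.*

*(c) At time $t_e+3\alpha$, a cycle of size $\min\{1,2\alpha\}$ starts. The origin has discharged exactly that amount since time 0.*

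*Proof.* (a) Consider the maximal initial interval on which $A$ is nonempty and has no full child. There, $s_A=\min\{1,(1-3s_D)/\delta\}$. If $s_A=1$, then $T$ is stopped. Otherwise $s_D>(1-\delta)/3>1/M\ge s_T$. In both cases,

$$\frac{d}{dt}(q_G+q_D)=s_T-s_D\le0.$$

Thus $G$ and $D$ stay empty, and $s_D=s_T\le1/M$. This excludes the second case. Therefore $s_A=1$, which stops $O$, $G$ and the body. At time $t$, $A$ holds $\alpha-t$ and each of its children holds $t$, so the interval ends at $\alpha$.

(b) Lemma 4 gives $s_O=0$, and hence $s_A=0$. Each body link, and $G$, receives at most $\alpha\le1$ in total. A nonempty body link has therefore discharged less than 1. Together with (S), this shows that it has no full child. It discharges at its allowance and so exhausts a bottleneck in which $G$ has lower priority. Hence $s_G=0$. By (4), this stage has bounded length.

(c) At time $t_e$, link $G$ holds $\alpha$. While it is nonempty, $O$ is stopped, so $A$ and the body stay empty. By the release rule, $G$ discharges at rate 1 until $t_e+\alpha$. Its child $D$ discharges at rate $1/3$ throughout $[t_e,t_e+3\alpha]$, which stops $A$. During the last $2\alpha$ time units, $O$ has allowance 1. It fills $A$ to the level $\min\{1,2\alpha\}$. ∎

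### 4.3 One evaluation per cycle

We call a cycle of size 1 a *full cycle*. By Lemma 5, it is followed by another. Measure time from its start, and call $[g,g+1]$ *phase* $g$. The *inputs* of the cycle are

$$z_i=(i+5)\int_i^{i+1}s_{X_i}\,dt,\qquad \omega=\int_{d+1}^{d+2}u(t)\,dt.$$

They lie in $[0,1]$ whatever the initial contents of the $X_i$. Let $p$ and $z'$ be the corresponding circuit outputs.

**Lemma 6.** *A full cycle lasts*

$$\tau(p)=L+M+6+m(M-1)p,$$

*and the $z$-input of the next cycle is $z'$.*

*Proof.* At time 1, each child of $A$ holds one unit. By Lemma 5(b), we can determine the body flows one link at a time, in priority order.

*Step 1: clocks.* Link $C_g$ discharges at rate 1 exactly during phase $g$. Link $T$ then discharges at rate $1/M$ during $[L+1,t_T]$, where $t_T=L+1+M$.

Before time $L+1$, link $N$ discharges only in phase $d+1$, at rate $u(t)$. Afterwards its allowance is at least $\eta$, so it is empty by $t_T$.

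*Step 2: gates.* We claim that at time $g+1$, every $W_{gh}$ holds $y_g$, as does every $Y_i$ with $0\le i\le d$ and $g_i=g$. We argue by induction on $g$.

For $g\le d+1$, the integral of $I_g$ over phase $g$ is the corresponding input. Let $g>d+1$. Each $W_{fg}$ holds $y_f$ at time $f+1$ and is stopped until phase $g$. In that phase $H_f$ is stopped, so $W_{fg}$ has allowance $\kappa^f\ge1$ and empties. The integral of $I_g$ is therefore $\sum_fw_{fg}y_f$.

Link $H_g$ and the links in the claim are stopped before phase $g$, so each enters it with one unit. During the phase, $s_{H_g}=1-\kappa^{-g}I_g$, and $T$, $P$ and all $E_k$ are idle. Each link in the claim thus has allowance

$$\kappa^g(1-s_{H_g})=I_g.$$

It ends the phase with $\big(1-\int_g^{g+1}I_g\,dt\big)^+=y_g$, as claimed.

By time $L+1$, all $W$ links are empty. The $H$ links then have allowance at least $1/2$ and are empty by $L+3<t_T$. At time $L+1$, link $Y_0$ holds $p$, its child $F$ holds $1-p$, and $Y_i$ holds $z_i'$ for $i\ge1$.

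*Step 3: the metered part.* During $[L+1,t_T]$, link $T$ stops $P$ and all $Y$ and $Z$ links. Link $F$ has allowance $1-(M-1)/M=1/M$, so it is empty by $t_T$.

This flow passes through $E_1,\dots,E_m$ without queueing. Indeed, $E_1$ has allowance $1/(M-1)$. For $k\ge2$, link $E_k$ is the highest link waiting for $E_{k-1}$. When $s_{E_{k-1}}\le1/M$, that bottleneck leaves it a rate of at least $1/(M\delta)$, so its allowance is also $1/(M-1)$.

*Step 4: the platoon.* From $t_T$ on, $Y_0$ has allowance $\kappa^{g_0}$ and $F$ has allowance 1. The remaining amount $p$ enters $E_1$ at rate 1. Link $E_1$ discharges at rate $1/(M-1)$ for time $(M-1)p$, and stops $E_2$ meanwhile. Then $E_2$ does the same, and so on. The line becomes empty at

$$t^*=t_T+m(M-1)p.$$

Until then, $P$, $Y_1,\dots,Y_d$ and $Z_1,\dots,Z_d$ remain stopped.

*Step 5: memory.* Link $P$ discharges at rate $1/2$ during $[t^*,t^*+2]$. This leaves each $Y_i$, $i\ge1$, an allowance of exactly 1. Thus $Y_i$ exhausts its bottleneck and stops $Z_i$ until $t^*+z_i'$.

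After that, this bottleneck leaves $Z_i$ the rate $\kappa^{-g_i}/\delta\ge1$. So $Z_i$ discharges at rate 1 for one time unit. The body becomes empty at $t_e=t^*+2$, and Lemma 5 gives the cycle length $t^*+5=\tau(p)$.

The initial content of $X_i$ has left by time $2(i+5)\le M<t^*$. Its new unit is therefore discharged at rate $1/(i+5)$ exactly during

$$[\,t^*+z_i',\ t^*+z_i'+i+5\,].$$

Measured from the start of the next cycle, this interval ends at $i+z_i'$. Link $X_i$ receives nothing more during that cycle's phases. Hence the next input is $z_i'$. ∎

### 4.4 Arbitrary initial conditions

A trajectory need not start in a cycle, and it may never enter one. The next lemma shows that avoiding full cycles cannot lower the throughput.

**Lemma 7.** *Suppose $q_O>0$ on $[0,\Delta]$, where $\Delta\ge2M$. Let $\sigma$ be the first time in $[2M,\Delta]$ at which a full cycle starts, with $\sigma=\Delta$ if there is none. Then*

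$$\sigma\le(M+1)\,S(0,\sigma)+K_0,$$

*where $K_0$ depends only on the network.*

*Proof.* Condition (S) holds on $[2M,\Delta]$. By (4), there is a constant $K_1$ bounding the length of any subinterval on which $O$ discharges at most 5.

Let $t_1$ be the first time in $[2M,\sigma]$ at which the body and $G$ are empty. Let $t_2=\inf\{t\in[t_1,\sigma]:q_A(t)>0\}$. Set either time to $\sigma$ if its defining set is empty. Lemma 4 gives $t_1\le2M+K_1$.

*The interval $(t_1,t_2)$.* Here $A$ is empty, so $s_A=s_O$. Let $\mathcal B$ consist of the body and $G$. For $j\in\mathcal B$, let $\ell_j$ count the links of $\mathcal B$ in the subtree rooted at $j$. The function $V=\sum_{j\in\mathcal B}\ell_jq_j$ satisfies

$$\dot V=|\mathcal B|\,s_A-\sum_{j\in\mathcal B}s_j.$$

By Lemma 4, $\dot V\le0$ whenever $V>0$. Since $V$ starts at zero, it stays at zero. All links other than $D$ and the $X_i$ therefore discharge at the common rate $s_O$.

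Since $A$ is not full, a bottleneck used by $O$ is exhausted. If it belongs to $H_g$ with $g\le d$, then $s_O\ge(1/2)/(5/4)$. If it belongs to $N$, then $s_O\ge\eta/(5/4)$. Any other such bottleneck has capacity 1, total weight at most $M+1$, and all its users at rate $s_O$. In every case, $s_O\ge1/(M+1)$.

*The interval $[t_2,\sigma]$.* We show that $S(t_2,\sigma)\le5$. Since $s_O\le1$, we may assume $\sigma>t_2+1$.

There is $t_3\in[t_2,t_2+1]$ with $q_A(t_3)>0$ and $V(t_3)=0$. If $q_A(t_2)>0$, then $t_2=t_1$ and we take $t_3=t_1$. Otherwise $q_A$ rises from zero. Then $q_A>0$ and $s_O>0$ hold together on a subset of $[t_2,t_2+1]$ of positive measure, and Lemma 4 supplies $t_3$.

From $t_3$ until $D$ is empty, $A$ is stopped and $O$ discharges at most 1. A cycle then starts. By Lemma 5, the cycle sizes double until they reach 1, and $O$ discharges at most 3 in the process. Thus $S(t_2,\sigma)\le1+1+3$, also when time $\Delta$ intervenes.

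The lemma follows with $K_0=2M+2K_1$. ∎

## 5 THROUGHPUT ANALYSIS

In this section, we choose the circuit and compute the resulting throughput.

### 5.1 A program restarted by disruptions

Let $\operatorname{sat}(x)=\min\{1,x^+\}$. A circuit can compute $\operatorname{sat}(\psi)$ for any rational affine function $\psi=c+\sum_fc_fy_f$ of earlier gates.

To see this, note that the constant 1 and each complement $1-y_f$ are single gates. Put $\Lambda=1+|c|+\sum_f|c_f|$. Then $\Lambda-\psi$ is a nonnegative combination of 1, the $y_f$ and their complements. Hence $y=(\psi/\Lambda)^+$ is a gate, and $\operatorname{sat}(\psi)=1-(1-\Lambda y)^+$. The number of gates used does not depend on the coefficients. Circuits also compute minima and maxima on $[0,1]$, since

$$\min\{x,y\}=\operatorname{sat}(x-\operatorname{sat}(x-y)),\qquad \max\{x,y\}=\operatorname{sat}(x+\operatorname{sat}(y-x)).$$

Let $\mathcal D_0,\mathcal D_1,\dots$ be a standard list of the computably enumerable sets of dyadic rationals in $[0,1)$, and put

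$$\beta_e=\inf(\mathcal D_e\cup\{1\}).$$

Counter programs, which use increments, decrements of positive counters and zero tests, can simulate all Turing machines [18]. Add a register $x_0$ and the instructions $x_0\leftarrow0$, $x_0\leftarrow x_0/2$, $x_0\leftarrow(1+x_0)/2$ and "print $x_0$". There is then one fixed, nonterminating program that, on input $e$, prints exactly the members of $\mathcal D_e$.

Encode its configuration by a vector $x$ containing $x_0$, the number $2^{-c}$ for each counter value $c$, and a 0–1 indicator for each instruction. An increment halves a coordinate, and a decrement doubles it. The zero test is $\operatorname{sat}(2\cdot2^{-c}-1)$. So each instruction updates each coordinate by a saturated affine function.

For each coordinate, take the minimum of this update and the instruction's indicator, and then the maximum over instructions. This defines a circuit map $\Gamma$ of the whole unit cube into itself that performs one step on valid configurations. Let $o(x)$ be a circuit function equal to $x_0$ at print instructions and to 1 at other instructions. If $x^e$ is the initial configuration for input $e$, then

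$$\inf_{k\ge0}o(\Gamma^k(x^e))=\beta_e.$$

The network may start with an invalid configuration, so we use disruptions to restart the program. Let

$$\xi=\operatorname{sat}\Big(\frac{1-\omega}{1-\eta}\Big),$$

which is the fraction of phase $d+1$ spent in mode 2. Intermediate values of $\xi$ can corrupt the configuration. We guard against this with a validity variable $v$, and we record the best output so far in a variable $\chi$.

The circuit has state $z=(x,v,\chi)$. With $a=\operatorname{sat}(3\xi-1)$ and coordinatewise operations, its outputs are

$$\begin{aligned}
x'&=\max\big\{\min\{\Gamma(x),1-a\},\ \min\{x^e,a\}\big\},\\
v'&=\max\big\{\min\{v,\operatorname{sat}(1-3\xi)\},\ \operatorname{sat}(3\xi-2)\big\},\\
\chi'&=\max\big\{\chi,\ \min\{v,1-o(x)\}\big\},\\
p&=1-\chi.
\end{aligned}\tag{6}$$

The parameters $e$ and $\eta$ enter only through coefficients. Hence $d$, $L$ and $n_0:=n-m$ are absolute constants.

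**Lemma 8.** *Consider successive evaluations of (6).*

*(a) If the first has $z=0$, then $p\ge\beta_e$ in all of them, whatever the values of $\xi$.*

*(b) For each $\beta'>\beta_e$ there is $k$ with the following property. From any state, after $k$ evaluations with $\xi$-values $(1,0,\dots,0)$, all later evaluations have $p\le\beta'$.*

*Proof.* (a) If $v'>0$, there are two possibilities. Either $\xi>2/3$ and $x'=x^e$, or $v>0$, $\xi<1/3$ and $x'=\Gamma(x)$. By induction, $x$ lies on the orbit of $x^e$ whenever $v>0$. Therefore $\min\{v,1-o(x)\}\le1-\beta_e$ at every evaluation, and so $\chi\le1-\beta_e$.

(b) Choose $k\ge2$ with $o(\Gamma^{k-2}(x^e))\le\beta'$. The first evaluation sets $x=x^e$ and $v=1$. The next $k-2$ apply $\Gamma$ and keep $v=1$. The last gives $\chi\ge1-\beta'$, and $\chi$ never decreases. ∎

### 5.2 Exact throughput

**Proposition 4.** *For all $\lambda,\mu>0$, the network of Table 1 with circuit (6) is stable whenever $r<1/\tau(\beta_e)$. If $r>1/\tau(\beta_e)$, then $q_O$ grows at least linearly on every trajectory that starts with $q_O=2$, $q_A=1$ and all other links empty. Thus*

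$$J_{\max}=\frac1{L+M+6+m(M-1)\beta_e}. \tag{7}$$

*Proof.* *Instability.* In the stated initial condition, a full cycle starts with $z=0$. By Lemma 3, (S) holds for as long as $O$ is nonempty. By Lemmas 5, 6 and 8(a), each cycle removes one unit from $O$ and lasts at least $\tau(\beta_e)$. Hence

$$q_O(t)\ge1+\big(r-1/\tau(\beta_e)\big)t$$

until $O$ first empties. For $r>1/\tau(\beta_e)$ it never does.

*Stability.* Let $r<1/\tau(\beta_e)$. Choose $\beta'>\beta_e$ with $r\tau(\beta')<1$, and take $k$ from Lemma 8(b). We verify Lemma 2 with $\bar s=1$. Condition on $\mathcal F_t$, suppose $q_O(t)>\Delta\ge2M$, and shift time so that $t=0$. The origin is nonempty on $[0,\Delta]$. From the time $\sigma$ of Lemma 7, the trajectory consists of full cycles, the last of which may be unfinished.

Each cycle starts at a stopping time, and its phase $d+1$ begins a fixed positive time later. By the strong Markov property of the mode, the events $\xi=0$ and $\xi=1$ each have conditional probability at least some $\varrho>0$. This bound depends only on $\lambda$, $\mu$ and $d$.

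Group the cycles into blocks of $k$. Let $\nu$ count the completed blocks before the first one with pattern $(1,0,\dots,0)$, or all completed blocks if none has it. Successive conditioning gives $\Pr\{\nu\ge j\}\le(1-\varrho^k)^j$, so $\mathsf E\nu\le\varrho^{-k}$.

Every cycle after that pattern lasts at most $\tau(\beta')$, and no cycle lasts more than $\tau(1)$. Each completed cycle removes one unit from $O$. Thus

$$\Delta-\sigma\le\tau(\beta')\,S(\sigma,\Delta)+(k\nu+k+1)\,\tau(1).$$

Adding the bound of Lemma 7 and using $M+1\le\tau(\beta')$, we obtain

$$\mathsf E\,S(0,\Delta)\ge\frac{\Delta-K_0-(k\varrho^{-k}+k+1)\tau(1)}{\tau(\beta')}.$$

The right side depends neither on the trajectory nor on its past, and it exceeds $r\Delta+1$ for large $\Delta$. Lemma 2 completes the proof. ∎

### 5.3 Proofs of the main results

*Proof of Proposition 2.* Given a machine, compute an index $e$ such that $\mathcal D_e=\{0\}$ if it halts and $\mathcal D_e=\varnothing$ otherwise. Take $m=n-n_0$ and an admissible $M\ge\max\{2m,(L+6)/\varepsilon\}$.

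If the machine halts, then $\beta_e=0$, and (5) and (7) give

$$J_{\max}=\frac1{M+L+6}\ge\frac{1-\varepsilon}{M}\ge(1-\varepsilon)J_0.$$

Otherwise $\beta_e=1$. Since $M\ge2m$, we have $\tau(1)>m(M+1)$, and therefore $J_{\max}<J_0/m$. ∎

*Proof of Proposition 3.* Take $m=1$ and any admissible $M$. The function $\tau$ does not depend on $e$. Choose a rational $c>0$ with $\tau(0)<1/(cJ)<\tau(1)$, and define $\beta\in(0,1)$ by $\tau(\beta)=1/(cJ)$.

Since $J$ is lower semicomputable, the dyadic rationals in $(\beta,1)$ are computably enumerable. Hence $\beta=\beta_e$ for some $e$. By Proposition 4, the corresponding network is stable below $cJ$ and unstable above it.

Now multiply all weights by $c$ and divide all buffer sizes by $c$. The map $(q,s,r)\mapsto(q/c,s/c,r/c)$ is a bijection between the trajectories of the two networks. The new threshold is $J$. ∎

## 6 FURTHER DISCUSSION

### 6.1 Role of the disruptions

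Formula (7) does not involve $\lambda$ or $\mu$, and $\eta$ may be arbitrarily close to 1. The results therefore hold even when disruptions are rare and mild. Their only task in the proof is to restart the program, which lets us establish stability from every initial condition.

Both parts of Proposition 4 apply to all trajectories from the relevant initial conditions. So no rule for choosing among solutions of (1)–(3) changes the throughput of these networks.

### 6.2 Scope of the lower bound

The construction uses strict priorities, unequal split proportions, zero-buffer bottlenecks and exact parameter values. As in [1], travel times are zero and a single bad initial condition counts as instability. We do not claim that the result survives perturbation of the data, or the requirement that every bottleneck have a positive buffer.

We have not estimated $n_0$, which grows with the size of a universal counter program. The lower bound says nothing about the two-link system, a single merge or a single split. It also leaves room for sharp conditions under structural assumptions such as the monotonicity used in [2].

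## 7 CONCLUDING REMARKS

We have determined, up to an additive constant for fixed $\eta$, the best worst-case ratio between computable throughput bounds for the networks of Section 2. This ratio is the number of bottlenecks. It is attained by bounds that ignore buffer sizes and transition rates. Individual networks of fixed size can also have noncomputable throughput. An extension of the conditions in [1] with a substantially better guarantee must therefore restrict the class of networks it covers.

## REFERENCES

1. L. Jin and S. Amin. Analyzing a tandem fluid queueing model with stochastic capacity and spillback. arXiv:1905.02100, 2019.
2. Y. Tang and L. Jin. Analysis and control of dynamic flow networks subject to stochastic cyber-physical disruptions. arXiv:2004.00159, 2020.
3. S. H. Lu and P. R. Kumar. Distributed scheduling based on due dates and buffer priorities. *IEEE Transactions on Automatic Control* 36, 1991.
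4. A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission* 28, 1992.
5. W.-L. Jin. Stability and bifurcation in network traffic flow: A Poincaré map approach. arXiv:1307.7671, 2013.
6. S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026, Section 10.40.1.
7. D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research* 27, 2002.
8. D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability* 19, 2009.
9. D. Gamarnik and D. Katz. The stability of the deterministic Skorokhod problem is undecidable. *Queueing Systems*, doi:10.1007/s11134-014-9424-8.
10. L. Recalde, S. Haddad and M. Silva. Continuous Petri nets: Expressive power and decidability issues. *International Journal of Foundations of Computer Science* 21, 2010.
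11. V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences* 62, 2001.
12. B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
13. M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171, 2010.
14. The uncomputability of Gaussian network capacity. arXiv:2612.51166.
15. P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.
16. H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.
17. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
18. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
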